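# On the Near-Optimality of Stepwise Regression: Subset Selection on Exponential Dictionaries without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for greedy subset selection deteriorate with the smallest singular values of the dictionary, and say little when atoms are nearly parallel. We remove this dependence for dictionaries of decaying complex exponentials with arbitrary prescribed nodes. Suppose that $k$ columns of an $n\times m$ Vandermonde matrix, whose columns decay sufficiently within the record, fit a target with squared residual $\varepsilon^2$. We give a deterministic polynomial-time forward algorithm that selects $O(k\log n\,(\log n+1/\delta))$ columns with squared residual at most $(1+\delta)\varepsilon^2$. The bound does not involve $m$, the separation of the nodes, or the size of the coefficients. A similar result holds for Cauchy Gram matrices, including the Hilbert matrix.

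The proof rests on two facts. The log-determinant of a Hankel matrix built from the residual is exactly supermodular in the selected set. Further, the joint benefit of any set of atoms is at most a constant times the sum of their individual benefits, once these are accumulated over delayed copies of the target. Classical Forward Regression and Stepwise Regression with Replacement can fail on the same dictionaries for $k=2$. Followed by Backward Regression, the algorithm satisfies the recovery guarantee of Ament and Gomes with a restricted singular value in place of the smallest one, so full column rank is no longer needed.

## 1. Introduction

Spectroscopy, relaxometry and system identification all require explaining a signal by a few exponentials from a long list of candidates. Given atoms $\varphi_1,\dots,\varphi_m$ and a target $y$, let $P_{\mathcal A}$ be the orthogonal projection onto the span of the atoms indexed by $\mathcal A$. The subset selection problem is

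$$
\min_{|\mathcal A|\le k}\|r_{\mathcal A}\|,\qquad r_{\mathcal A}=y-P_{\mathcal A}y. \tag{1.1}
$$

Forward Regression repeatedly adds the atom that leaves the smallest residual. Backward Regression deletes atoms by the same rule.

Ament and Gomes [1] proved that the backward algorithm solves (1.1) when the optimal residual is small relative to the smallest singular value of the dictionary. For underdetermined problems they proposed Stepwise Regression with Replacement (SRR), which alternates forward and backward steps, and observed that it performs well on coherent dictionaries. This raises the question of whether a stepwise method can be provably near-optimal on a natural class of dictionaries, however coherent they are.

We answer it affirmatively for the atoms

$$
\varphi_j=\sqrt{1-|a_j|^2}\,\big(1,\ \bar a_j,\ \bar a_j^{\,2},\dots\big)\in\ell^2,\qquad |a_j|\le\rho<1, \tag{1.2}
$$

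and for their sufficiently long truncations. The *nodes* $a_j$ are distinct and otherwise arbitrary, and the conjugation is only for convenience. Nodes may cluster at any number of scales. The algorithm must choose among the given atoms, and the target is arbitrary.

Our method is Forward Regression with two new selection criteria. The first brings the residual within a polynomial factor of the optimum, in a number of steps that is doubly logarithmic in the accuracy. The second removes the polynomial factor. Undamped exponentials, such as those of the oversampled Fourier dictionary, are covered under an exponentially weighted loss. We do not resolve the undamped case with uniform weights.

## 2. Prior Work

We first recall two guarantees for a matrix $\Phi$ with full column rank. The first also covers LACE, the backward algorithm that deletes the least-squares coefficient of smallest magnitude.

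**Theorem 2.1 (Ament and Gomes [1]).** *Let $y=\Phi x+e$, where $x$ has support $\mathcal S$ of size $k$. If $\|e\|<\frac12\sigma_{\min}(\Phi)\min_{i\in\mathcal S}|x_i|$, then Backward Regression and LACE, stopped at $k$ atoms, return $\mathcal S$.*

**Theorem 2.2 (Natarajan [2]).** *Let $\Phi$ have unit columns, some $k$ of which fit $y$ with residual at most $\varepsilon/2$, where $\varepsilon<\|y\|$. Then Forward Regression reaches residual $\varepsilon$ within $\lceil 18k\,\sigma_{\min}(\Phi)^{-2}\ln(\|y\|/\varepsilon)\rceil$ steps.*

Later analyses use restricted eigenvalues or approximate sub- and supermodularity [3, 4, 5]. For general dictionaries, some such parameter is unavoidable. Under a small-set expansion hypothesis, the linear dependence of the sparsity on the restricted condition number in [5] is essentially optimal [6]. Polylogarithmic sparsity overhead is also ruled out under a standard complexity assumption [7]. On the dictionaries (1.2), even the restricted singular values of order two can be arbitrarily small.

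Near-optimal selection from a coherent dictionary is the subroutine assumed by signal-space recovery methods [8]. For exponentials, subspace methods have recovery guarantees under separation or clustering hypotheses [9, 10], and [11] combines a subspace test with pruning. Other methods fit exponentials without separation, but choose their own nodes [12, 13, 14]. We know of no earlier polynomial-time guarantee for arbitrary prescribed nodes with polylogarithmic overhead and no dependence on conditioning.

Several of our tools are borrowed. Deflation by Blaschke products is classical in rational approximation [14, 15]. Hankel log-determinants have served as a rank heuristic [16], and our first criterion resembles recursive subspace scanning [17]. The determinant inequality behind Theorem 3.3 is Gaussian data processing, and is closely related to the submodularity of cuts in relay networks [18]. The greedy analysis follows [19]. The area integrals in Lemma 3.6 are in the tradition of inequalities for rational functions [20] and of Wolff's proof of the corona theorem [21].

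## 3. Main Results

We describe the algorithm, state its guarantees, and then give the proofs. A sequence $f\in\ell^2$ is identified with the function $f(z)=\sum_{t\ge0}f_tz^t$ on the unit disc. Thus $\langle f,g\rangle=\sum_t f_t\bar g_t$ is the mean of $f\bar g$ on the unit circle, and

$$
\langle f,\varphi_j\rangle=\sqrt{1-|a_j|^2}\,f(a_j).
$$

The backward shift is $Zf=(f_1,f_2,\dots)$.

### 3.1 An Efficient Forward Algorithm

Define

$$
b_j(z)=\frac{z-a_j}{1-\bar a_jz},\qquad B_{\mathcal A}=\prod_{j\in\mathcal A}b_j .
$$

Multiplication by $B_{\mathcal A}$ is an isometry of $\ell^2$ onto the functions that vanish at the nodes in $\mathcal A$, which form the range of $I-P_{\mathcal A}$. Its adjoint $T_{\mathcal A}$ therefore satisfies

$$
T_{\mathcal A}^*T_{\mathcal A}=I-P_{\mathcal A},\qquad T_{\mathcal A}=\prod_{j\in\mathcal A}T_j,\qquad T_j=(Z-\bar a_jI)(I-a_jZ)^{-1}. \tag{3.1}
$$

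The $T_j$ are contractions that commute with each other and with $Z$.

We treat two settings together. Each comes with a finite-dimensional space $X$ and a length $N$.

* **Finite record.** Here $y_t=0$ for $t\ge n$. Let $X$ be the space of all such sequences, and let $N=\max\{n,1/(1-\rho)\}$.
* **General target.** Here $y\in\ell^2$ is arbitrary. Let $X$ be the span of all atoms, and let $N=2m/(1-\rho)$.

In both settings, $X$ is invariant under $Z$ and hence under every $T_j$. With $P_X$ the projection onto $X$, the *deflated residual* $u_{\mathcal A}=T_{\mathcal A}P_Xy$ lies in $X$ and satisfies

$$
\|r_{\mathcal A}\|^2=\|u_{\mathcal A}\|^2+\|y-P_Xy\|^2 . \tag{3.2}
$$

**Lemma 3.1.** *Every $f\in X$ satisfies $\sum_{t\ge0}\|Z^tf\|^2=\sum_{t\ge0}(t+1)|f_t|^2\le N\|f\|^2$.*

*Proof.* This is immediate for a finite record. For a general target, (3.1) shows that the functions $e_j=\varphi_j\prod_{i<j}b_i$ form an orthonormal basis of $X$. On the unit circle, $|e_j|^2=|\varphi_j|^2\le2/(1-\rho)$. Since $Z^tf\in X$, Bessel's inequality applied to each $f\bar e_j$ gives

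$$
\sum_t\|Z^tf\|^2=\sum_j\sum_t|\langle f,z^te_j\rangle|^2\le\sum_j\|fe_j\|^2\le N\|f\|^2.\qquad\square
$$

Fix a desired residual $\varepsilon>0$ and put $L=1+\ln N$. The first criterion is

$$
F(\mathcal A)=\ln\det(I+\Gamma_{\mathcal A}\Gamma_{\mathcal A}^*),\qquad
\Gamma_{\mathcal A}=\frac{1}{\varepsilon\sqrt N}\big[\,u_{\mathcal A},\ Zu_{\mathcal A},\ Z^2u_{\mathcal A},\ \dots\big].
$$

The Hankel matrix $\Gamma_{\mathcal A}$ has finite rank and equals its transpose. The second criterion is

$$
W(\mathcal A)=L\|u_{\mathcal A}\|^2+\sum_{t\ge1}\frac{\|Z^tu_{\mathcal A}\|^2}{t}.
$$

Because $Z$ commutes with $T_{\mathcal A}$, the term $\|Z^tu_{\mathcal A}\|$ is the least-squares residual of $Z^tP_Xy$ on the atoms in $\mathcal A$. So $W$ is a weighted sum of squared regression residuals, one for each number of discarded initial samples.

> **Algorithm 1: Forward Regression for Exponential Dictionaries**
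>
> **Data:** nodes $a_1,\dots,a_m$, target $y$, residual $\varepsilon>0$, tolerance $\delta\in(0,1]$
>
> **Result:** active set $\mathcal A$
>
> 1. Set $\mathcal A\leftarrow\emptyset$.
> 2. While $\|u_{\mathcal A}\|^2>7N\varepsilon^2$, add an index $j\notin\mathcal A$ that minimizes $F(\mathcal A\cup j)$.
> 3. While $\|r_{\mathcal A}\|^2>(1+\delta)\varepsilon^2$, add an index $j\notin\mathcal A$ that minimizes $W(\mathcal A\cup j)$.

To evaluate a candidate $j$, write $u=u_{\mathcal A}$ and $h=(I-a_jZ)^{-1}u$. Then $h_t=u_t+a_jh_{t+1}=(Z^tu)(a_j)$, and $u_{\mathcal A\cup j}=Zh-\bar a_jh$. Applying (3.1) to each $Z^tu$ gives

$$
\Delta_j(\mathcal A):=W(\mathcal A)-W(\mathcal A\cup j)=(1-|a_j|^2)\Big(L|h_0|^2+\sum_{t\ge1}\frac{|h_t|^2}{t}\Big). \tag{3.3}
$$

We count exact arithmetic operations and evaluations of elementary functions. For a finite record, a step of line 3 costs $O(mn)$, the same order as correlating a residual with all atoms. A step of line 2 costs $O(n^3+mn^2)$, because

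$$
\Gamma_{\mathcal A\cup j}^*\Gamma_{\mathcal A\cup j}=\Gamma_{\mathcal A}^*(I-\varphi_j\varphi_j^*)\Gamma_{\mathcal A} \tag{3.4}
$$

is a rank-one update of an $n\times n$ matrix.

For a general target, the input is $\|y\|$ and the numbers $\langle y,\varphi_i\rangle$. We store $u_{\mathcal A}=Ec$, where $E_{ti}=\bar a_i^{\,t}$. Adding $j$ multiplies $c_i$ by $\overline{b_j(a_i)}$. The matrix $\Gamma_{\mathcal A}$ is proportional to $E\operatorname{diag}(c)E^{\mathsf T}$, so $F$ reduces to an $m\times m$ determinant. Also,

$$
W(\mathcal A)=\sum_{i,l}c_i\bar c_l\,\frac{L-\log(1-\bar a_ia_l)}{1-\bar a_ia_l}.
$$

The operation count is therefore polynomial in $m$.

### 3.2 Theoretical Guarantees

Our main result bounds the size of the active set without reference to any singular value.

**Theorem 3.2.** *In either setting, suppose that some set of at most $k$ atoms, $k\ge1$, has residual at most $\varepsilon$. Then Algorithm 1 returns a set with $\|r_{\mathcal A}\|^2\le(1+\delta)\varepsilon^2$ and*

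$$
|\mathcal A|\le56\,kL\Big(L+1+\frac1\delta\Big)+k\ln\!\Big(k\ln\big(3+\|y\|^2/\varepsilon^2\big)\Big).
$$

The algorithm does not need to know $k$. If $k$ is given and $\varepsilon$ is not, one can run it on a geometric grid of values of $\varepsilon$, down to the desired accuracy, and discard the runs that exceed the bound.

The theorem follows from two structural results.

**Theorem 3.3.** *The function $F$ is nonincreasing and supermodular. That is, for distinct $i,j\notin\mathcal A$,*

$$
0\le F(\mathcal A\cup i)-F(\mathcal A\cup\{i,j\})\le F(\mathcal A)-F(\mathcal A\cup j).
$$

**Theorem 3.4.** *For all sets $\mathcal A$ and $\mathcal S$,*

$$
\|r_{\mathcal A}\|^2-\|r_{\mathcal A\cup\mathcal S}\|^2\le14\sum_{j\in\mathcal S\setminus\mathcal A}\Delta_j(\mathcal A).
$$

Theorem 3.4 also certifies the quality of any set $\mathcal A$, however it was found. The squared optimum of (1.1) is at least $\|r_{\mathcal A}\|^2$ minus $14$ times the sum of the $k$ largest $\Delta_j(\mathcal A)$.

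For finite matrices, the bound is independent of the number of columns.

**Corollary 3.5.** *Let $\Phi\in\mathbb C^{n\times m}$ have columns that are nonzero multiples of $(1,\bar a_j,\dots,\bar a_j^{\,n-1})$, with distinct nodes $|a_j|\le\rho$. Let $\delta\in(0,1]$. Suppose that $k\ge1$ columns fit $y\in\mathbb C^n$ with residual at most $\varepsilon$, and that*

$$
(1-\rho)\,n\ \ge\ 3k+2\ln\Big(1+\frac{3\|y\|^2}{\delta\varepsilon^2}\Big). \tag{3.5}
$$

*Run Algorithm 1 on the zero-padded target with parameters $\varepsilon\sqrt{1+\delta/3}$ and $\delta/2$. It selects at most $56kL(L+2+2/\delta)$ columns, where $L=1+\ln n$, and they fit $y$ with squared residual at most $(1+\delta)\varepsilon^2$.*

If the nodes lie on the unit circle, multiplying row $t$ of $\Phi$ and $y$ by $\rho^t$ produces a matrix of this form. The corollary then applies to exponentially weighted least squares on any set of frequencies.

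Subset selection depends only on inner products, so Theorem 3.2 also covers every dictionary with the Gram matrix of (1.2), up to column scaling. This includes the Cauchy matrices $1/(\lambda_i+\bar\lambda_j)$ with $\operatorname{Re}\lambda_j>0$. Indeed, for $\bar a_j=(\lambda_j-1)/(\lambda_j+1)$,

$$
1-\bar a_ia_j=\frac{2(\lambda_i+\bar\lambda_j)}{(\lambda_i+1)(\bar\lambda_j+1)}.
$$

Examples are the functions $e^{-\lambda_jt}$ in $L^2(0,\infty)$ and the monomials $1,x,\dots,x^{m-1}$ in $L^2(0,1)$. The latter give the Hilbert matrix, for which Theorem 2.2 has an overhead exponential in $m$. Here $N=O(m^2)$, so for fixed $\delta$ our overhead is $O(\log^2m)$ plus the doubly logarithmic term.

### 3.3 Proofs

*Proof of Theorem 3.3.* Let $\Gamma=\Gamma_{\mathcal A}$. Since $T_j$ commutes with $Z$, we have $\Gamma_{\mathcal A\cup j}=T_j\Gamma$. Both Hankel matrices equal their transposes, so also $\Gamma_{\mathcal A\cup j}=\Gamma T_j^{\mathsf T}$. An atom can thus be deflated from either side. With the contractions $U=T_i$ and $V=T_j^{\mathsf T}$,

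$$
\Gamma_{\mathcal A\cup i}=U\Gamma,\qquad\Gamma_{\mathcal A\cup j}=\Gamma V,\qquad\Gamma_{\mathcal A\cup\{i,j\}}=U\Gamma V .
$$

Set $M_0=\Gamma VV^*\Gamma^*$ and $M_1=\Gamma\Gamma^*$. These operators have finite rank, and $D=M_1-M_0\succeq0$. Let $M_\tau=M_0+\tau D$. Differentiating the log-determinant gives

$$
\begin{aligned}
F(\mathcal A)-F(\mathcal A\cup j)&=\int_0^1\operatorname{tr}\big[(I+M_\tau)^{-1}D\big]\,d\tau,\\
F(\mathcal A\cup i)-F(\mathcal A\cup\{i,j\})&=\int_0^1\operatorname{tr}\big[U^*(I+UM_\tau U^*)^{-1}U\,D\big]\,d\tau .
\end{aligned}
$$

Since $U(I+M_\tau)U^*\preceq I+UM_\tau U^*$, the operator $(I+UM_\tau U^*)^{-1/2}U(I+M_\tau)^{1/2}$ is a contraction. Hence

$$
0\preceq U^*(I+UM_\tau U^*)^{-1}U\preceq(I+M_\tau)^{-1}.
$$

Comparing the integrands proves both inequalities. $\square$

Let $\mu$ be area measure on the unit disc, normalized to have mass one. Orthogonality of the monomials gives, for analytic $f$, $g$ and $G$,

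$$
\int f\bar g\,d\mu=\sum_{t\ge0}\frac{f_t\bar g_t}{t+1},\qquad
\int|G'|^2(1-|z|^2)\,d\mu=\sum_{t\ge0}\frac{t\,|G_t|^2}{t+1}\le\|G\|^2. \tag{3.6}
$$

The next lemma bounds a projection by a sum of single-atom terms, regardless of the angles between the atoms.

**Lemma 3.6.** *For every $f\in\ell^2$ and every set $\mathcal S$,*

$$
\|P_{\mathcal S}f\|^2\le\frac{2\pi^2}{3}\sum_{j\in\mathcal S}\int|f(z)\varphi_j(z)|^2\,d\mu(z).
$$

*Proof.* We may assume that $g=P_{\mathcal S}f$ is nonzero. Write $g=\sum_{j\in\mathcal S}c_j/(1-\bar a_jz)$ and $B=B_{\mathcal S}$, and define

$$
G(z)=B(z)\sum_{j\in\mathcal S}\frac{\bar c_j}{z-a_j}.
$$

The zeros of $B$ cancel the poles, so $G$ is analytic on the closed disc. On the unit circle, $\bar g=zG\bar B$, and therefore $\|G\|=\|g\|$. By the first identity in (3.6),

$$
\|g\|^2=\langle f,g\rangle=\langle zfG,B\rangle=\int fG\,\overline{B'}\,d\mu .
$$

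The Cauchy–Schwarz inequality yields

$$
\|g\|^4\le\int|f|^2\,\frac{1-|B|^2}{1-|z|^2}\,d\mu\ \cdot\int|G|^2|B'|^2\,\frac{1-|z|^2}{1-|B|^2}\,d\mu . \tag{3.7}
$$

Consider the second factor. For each integer $p\ge1$,

$$
p\,GB^{p-1}B'=(GB^p)'-G'B^p .
$$

We have $\|GB^p\|=\|G\|$, and $|B|<1$ in the disc. The triangle inequality and the second part of (3.6) give

$$
\int|G|^2|B|^{2(p-1)}|B'|^2(1-|z|^2)\,d\mu\le\frac{4\|G\|^2}{p^2}.
$$

Summing over $p$ bounds the second factor of (3.7) by $\frac{2\pi^2}{3}\|g\|^2$.

For the first factor, the inequality $1-\prod_j x_j\le\sum_j(1-x_j)$ for $x_j\in[0,1]$ gives

$$
1-|B|^2\le\sum_{j\in\mathcal S}(1-|b_j|^2)=(1-|z|^2)\sum_{j\in\mathcal S}|\varphi_j(z)|^2 .
$$

Substitute both bounds in (3.7) and divide by $\|g\|^2$. $\square$

*Proof of Theorem 3.4.* Let $u=u_{\mathcal A}$. By (3.1) and (3.2), the left side of the claimed inequality equals $\|P_{\mathcal S\setminus\mathcal A}u\|^2$.

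Fix $j\notin\mathcal A$ and let $h$ be as in (3.3). Division by $z-a_j$ gives $u(z)=h_0+(z-a_j)q(z)$, where $q(z)=\sum_{t\ge1}h_tz^{t-1}$. Thus

$$
u\varphi_j=\sqrt{1-|a_j|^2}\,\Big(\frac{h_0}{1-\bar a_jz}+b_jq\Big).
$$

By (3.6), we have $\int|q|^2d\mu=\sum_{t\ge1}|h_t|^2/t$ and

$$
\int\frac{d\mu}{|1-\bar a_jz|^2}=\sum_{t\ge0}\frac{|a_j|^{2t}}{t+1}\le1+\ln\frac1{1-\rho^2}\le L .
$$

Since $|b_j|\le1$, equation (3.3) implies $\int|u\varphi_j|^2d\mu\le2\Delta_j(\mathcal A)$. Lemma 3.6 now gives the result, as $4\pi^2/3<14$. $\square$

*Proof of Theorem 3.2.* Let $|\mathcal S|\le k$ and $\|r_{\mathcal S}\|\le\varepsilon$, so that $\|u_{\mathcal S}\|\le\varepsilon$. Neither loop continues once $\mathcal S\subseteq\mathcal A$, so a candidate is available at every step. Put $\Lambda=\ln(3+\|y\|^2/\varepsilon^2)$.

**First loop.** Lemma 3.1 bounds the squared Frobenius norm of $\Gamma_{\mathcal A}$ by $\|u_{\mathcal A}\|^2/\varepsilon^2$. The operator norm of $\Gamma_{\mathcal A}$ is at least the norm of its first column. Hence

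$$
\ln\Big(1+\frac{\|u_{\mathcal A}\|^2}{N\varepsilon^2}\Big)\le F(\mathcal A)\le\frac{\|u_{\mathcal A}\|^2}{\varepsilon^2}. \tag{3.8}
$$

In particular, $F(\mathcal S)\le1$. By Theorem 3.3,

$$
F(\mathcal A)-F(\mathcal S)\le F(\mathcal A)-F(\mathcal A\cup\mathcal S)\le\sum_{j\in\mathcal S\setminus\mathcal A}\big(F(\mathcal A)-F(\mathcal A\cup j)\big). \tag{3.9}
$$

The rank-one update (3.4) gives $F(\emptyset)-F(\{j\})\le\ln(1+\|\Gamma_\emptyset^*\varphi_j\|^2)\le\Lambda$. So $F(\emptyset)-F(\mathcal S)\le k\Lambda$.

By (3.9), each step lowers $F$ by at least $(F(\mathcal A)-F(\mathcal S))/k$. After $t$ steps, therefore, $F(\mathcal A)\le1+k\Lambda e^{-t/k}$. This is at most $2$ for $t=\lceil k\ln(k\Lambda)\rceil$, and (3.8) then gives $\|u_{\mathcal A}\|^2\le(e^2-1)N\varepsilon^2<7N\varepsilon^2$. The first loop thus takes at most $k\ln(k\Lambda)+1$ steps.

**Second loop.** For $u\in X$, Jensen's inequality and Lemma 3.1 give

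$$
\sum_{t\ge1}\frac{\|Z^tu\|^2}{t}\le\sum_{t\ge0}\big(1+\ln(t+1)\big)|u_t|^2\le L\|u\|^2 .
$$

Thus $0\le W(\mathcal A)\le2L\|u_{\mathcal A}\|^2$, and the loop starts with $W\le14LN\varepsilon^2$. By Theorem 3.4 and (3.2), each step lowers $W$ by at least

$$
\frac{\|r_{\mathcal A}\|^2-\|r_{\mathcal S}\|^2}{14k}=\frac{\|u_{\mathcal A}\|^2-\|u_{\mathcal S}\|^2}{14k}. \tag{3.10}
$$

While $W>4L\varepsilon^2$, we have $\|u_{\mathcal A}\|^2\ge W/(2L)>2\varepsilon^2$, so (3.10) is at least $W/(56kL)$. There are at most $56kL\ln(3.5N)+1$ such steps.

Afterwards, $W\le4L\varepsilon^2$. As long as the loop continues, (3.10) exceeds $\delta\varepsilon^2/(14k)$, which allows at most $56kL/\delta$ further steps.

Adding the three counts and using $\ln(3.5N)\le L+0.26$ proves the theorem. $\square$

*Proof of Corollary 3.5.* Let $\mathcal S$ index the $k$ columns. Choose $g$ in the span of the corresponding infinite atoms so that its first $n$ entries are the least-squares fit of $y$. We show that the remaining entries are small.

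Put $R=1+(1-\rho)/3$. Then $\rho R<1$, and on the circle $|z|=R$,

$$
|b_j(z)|\le\frac{R-|a_j|}{1-|a_j|R}\le2 .
$$

The function $g/B_{\mathcal S}$ is a polynomial of degree less than $k$ divided by $\prod_{j\in\mathcal S}(z-a_j)$. It is analytic for $|z|\ge1$ and vanishes at infinity. Its mean square on $|z|=R$ is therefore at most its mean square on $|z|=1$, which is $\|g\|^2$. It follows that $\sum_tR^{2t}|g_t|^2\le4^k\|g\|^2$.

Let $\omega=\sum_{t\ge n}|g_t|^2$ and $\theta=4^kR^{-2n}$. Then $\omega\le\theta\|g\|^2\le\theta(\|y\|^2+\omega)$. Since $\ln R\ge(1-\rho)/4$, condition (3.5) gives $1/\theta\ge1+3\|y\|^2/(\delta\varepsilon^2)$. Hence $\omega\le\delta\varepsilon^2/3$.

The padded target therefore has squared residual at most $(1+\delta/3)\varepsilon^2$ on $\mathcal S$. Theorem 3.2 applies with $N=n$ and yields squared residual at most $(1+\delta/2)(1+\delta/3)\varepsilon^2\le(1+\delta)\varepsilon^2$. Truncating the fit to $n$ entries cannot increase its error. Finally, (3.5) implies $k\le n$ and $\Lambda\le n$, so the last term in Theorem 3.2 is at most $2kL$. $\square$

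### 3.4 Comparison with the Classical Criterion

The ordinary residual norm does not satisfy such a guarantee, even with replacement steps. Recall that SRR starts from the atoms most correlated with $y$ and then alternates blocks of forward and backward steps [1].

**Proposition 3.7.** *For every even $m\ge4$, there is a dictionary (1.2) with real nodes and $1/(1-\rho)\le4m$, and a target in the span of two atoms, such that Forward Regression has $\|r_{\mathcal A}\|^2>\|y\|^2/2$ after $m-2$ steps. The same inequality holds throughout every run of SRR whose active set never exceeds $m-2$ atoms.*

On these instances, Algorithm 1 with $\delta=1$ reaches any relative accuracy $\tau\le1/3$ with $O(\log^2m+\log\log(1/\tau))$ atoms.

*Proof.* Write $m=2M+2$, $\gamma=1/(4M)$ and $\rho^2=1-\gamma$. Then $1/(1-\rho)\le8M\le4m$. First consider a limiting configuration with $y(z)=z$, two nodes at $0$, and $M$ decoy nodes at each of $\pm\rho$. The product $T_{\mathcal A}$ in (3.1) remains defined for repeated nodes. For real $a\ne0$, the corresponding factor maps

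$$
z+\beta\ \longmapsto\ -a\Big(z+\beta-\frac{1-a^2}{a}\Big).
$$

Let $\mathcal A$ consist of decoys, and let $\nu$ be the number of positive ones minus the number of negative ones. Then

$$
\|T_{\mathcal A}y\|^2=\rho^{2|\mathcal A|}\big(1+\nu^2\gamma^2/\rho^2\big)\ge(1-\gamma)^{2M}>\tfrac12 .
$$

Adding a node at $0$ leaves the value $\rho^{2|\mathcal A|}$. Adding a decoy that changes the imbalance to $\nu'$ leaves $\rho^{2|\mathcal A|}(1-\gamma+\nu'^2\gamma^2)$.

If $|\nu|\le1$ and decoys remain, a move with $|\nu'|\le1$ is available, and such moves are strictly better than all others. Backward steps likewise strictly prefer $|\nu'|\le1$. Both kinds of step therefore stay among the decoy sets with $|\nu|\le1$.

Now move the two zero nodes to $\pm\eta$, and take $y=z/(1-\eta^2z^2)$, which lies in the span of their atoms. Move the decoys to distinct pairs $\pm\rho_i$ with $\rho_i$ slightly below $\rho$. By continuity, the finitely many strict inequalities above persist under small perturbations.

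The correlation of $y$ with the atom at $a$ has modulus $\sqrt{1-a^2}\,|a|/(1-\eta^2a^2)$. This is even in $a$ and is $O(\eta)$ at $\pm\eta$. Choose the $\rho_i$ so that its values on different pairs are distinct. SRR then starts from a decoy set with $|\nu|\le1$, and Forward Regression starts from the empty set. $\square$

## 4. Backward Regression without Full Column Rank

### 4.1 Motivation and Algorithm Design

Theorem 2.1 depends on the conditioning of the entire dictionary and does not apply when $m>n$. Algorithm 1 lets us first pass to a short list of candidates. The resulting method has the select-then-prune structure of [11].

> **Algorithm 2: Forward Selection and Backward Elimination**
>
> **Data:** nodes, target $y$, sparsity $k$, noise bound $\varepsilon>0$, tolerance $\delta\in(0,1]$
>
> **Result:** support set
>
> 1. Compute $\mathcal A$ as in Theorem 3.2, or as in Corollary 3.5 for a finite matrix.
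> 2. Run Backward Regression or LACE on the atoms in $\mathcal A$ until at most $k$ remain.

### 4.2 Recovery Guarantee

Let $\Phi$ be the dictionary (1.2), or a matrix as in Corollary 3.5 that satisfies (3.5). Let $s$ be the integer part of the corresponding bound on $|\mathcal A|$. Define the restricted singular value

$$
\sigma_r(\Phi)=\min\{\|\Phi v\|:\ \|v\|=1,\ v\text{ has at most }r\text{ nonzero entries}\}.
$$

For an $n\times m$ Vandermonde matrix with distinct nodes, it is positive for all $r\le n$, however large $m$ is.

**Theorem 4.1.** *Let $y=\Phi x+e$, where $x$ has support $\mathcal S$ of size $k$ and $\|e\|\le\varepsilon$. Algorithm 2 returns $\mathcal S$ provided that*

$$
\frac{\sigma_{s+k}(\Phi)}{2+\delta}\,\min_{i\in\mathcal S}|x_i|\ \ge\ \varepsilon .
$$

*Proof.* Since $\|r_{\mathcal S}\|\le\varepsilon$, line 1 returns at most $s$ atoms, with residual at most $\sqrt{1+\delta}\,\varepsilon$. Let $\hat x$ be their least-squares coefficients, extended by zeros. The vector $x-\hat x$ has at most $s+k$ nonzero entries, so

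$$
\sigma_{s+k}(\Phi)\,\|x-\hat x\|\le\|r_{\mathcal A}\|+\|e\|\le\big(1+\sqrt{1+\delta}\big)\varepsilon<(2+\delta)\varepsilon .
$$

Thus $\|x-\hat x\|<\min_{i\in\mathcal S}|x_i|$, which forces $\mathcal S\subseteq\mathcal A$. Moreover, $\sigma_{\min}(\Phi_{\mathcal A})\ge\sigma_{s+k}(\Phi)>0$. Theorem 2.1, applied to $\Phi_{\mathcal A}$, completes the proof. $\square$

Taking $e$ to be the optimal residual gives exact subset selection.

**Corollary 4.2.** *Let $x$ be the coefficient vector of an optimal solution of (1.1), with $k$ nonzero entries and residual at most $\varepsilon$. If $x$ and $\varepsilon$ satisfy the inequality of Theorem 4.1, then Algorithm 2 returns the optimal subset.*

The order $s+k$ exceeds the order $2k$ that governs exhaustive search. This matters on fine uniform grids, where $\sigma_r$ decays exponentially in $r$ and analyses tailored to the geometry involve smaller exponents [10]. Theorem 4.1 applies to every arrangement of the nodes, and its constant approaches the $1/2$ of Theorem 2.1 as $\delta\to0$.

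## 5. Conclusion

We proved that subset selection on dictionaries of decaying exponentials can be solved to within a factor $1+\delta$ in the squared residual, with polylogarithmic overhead in sparsity, regardless of coherence. Forward steps suffice once the residual norm is replaced by a Hankel log-determinant and a weighted sum of delayed residuals. A final backward pass gives exact recovery without full column rank. It remains open whether the overhead can be made constant, and whether the same guarantee holds for undamped exponentials with uniform weights.
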